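# A SUBEXPONENTIAL NEWTON-BISECTION ALGORITHM FOR WEIGHTED LINEAR COMPLEMENTARITY PROBLEMS WITH THE ROBUST $P$-PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteration bounds for $P_*(\kappa)$-weighted linear complementarity problems grow with the handicap $\kappa$, which can be exponential in the dimension $n$ even after optimal scaling. We give a deterministic algorithm whose cost does not depend on $\kappa$. It applies when the $P$-property survives perturbations of size $\eta$ of the diagonal and the nonzero entries. No sparsity is assumed. If this holds for the Cayley transform of the matrix, with entries bounded by $a$ and $\ell=\ln(2na/\eta)\le n$, then each digit of the solution costs $\exp(O(\sqrt{n\ell}\ln^{3/2}n))$ operations, for all nonnegative weights. Rational unweighted problems are then solved exactly. If it holds for the matrix itself, the same bound is valid when the solution satisfies $s\le\Lambda x$, with $\ell$ increased by about $\ln\Lambda$. Both results give subexponential smoothed complexity, with high probability, under zero-preserving perturbations. The key fact is that an ill-conditioned Newton system forces a small directed separator in the graph of the matrix.

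**Keywords.** Weighted linear complementarity problem; $P$-matrix; Handicap; Subexponential algorithm; Smoothed complexity.

**2020 Mathematics Subject Classification.** 90C33, 90C60, 15B48.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $w\in\mathbb R^n_+$, the *Weighted Linear Complementarity Problem (WLCP)* asks for vectors $x,s$ with

$$-Mx+s=q,\qquad xs=w,\qquad (x,s)\ge0. \tag{1.1}$$

The case $w=0$ is the Linear Complementarity Problem (LCP). Potra [13] proposed the WLCP as a model for equilibrium problems and later extended the theory of sufficient matrices to it [14].

Since the monograph of Kojima et al. [9], the complexity of interior-point methods for these problems has been measured by the handicap $\kappa$ of $M$. For the LCP, the classical bound is linear in $1+\kappa$. Ma, Végh and Vladu [11] recently obtained a bound proportional to $\sqrt{1+\kappa}$. E.-Nagy and Végh [5] gave an algorithm that is polynomial in the input size and in the smallest handicap attainable by diagonal scaling. For the WLCP, Chi, Lesaja and Wang [3] state a bound that is linear in $1+\kappa'$, where $1+4\kappa'=(1+4\kappa)\max x^0s^0/\min w$. The handicap can be exponential in $n$ [4], and so can its optimally scaled value. These bounds are therefore exponential in the worst case.

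Algorithms that avoid $\kappa$ are mostly combinatorial. A $P$-matrix LCP defines a unique sink orientation of the cube [19], whose sink can be found in $O(1.61^n)$ steps, or in $O(1.44^n)$ expected steps [20]. A subexponential bound is known for acyclic orientations [7], and a polynomial one for tridiagonal and Hessenberg matrices [8]. These methods rely on the finitely many complementary bases of an LCP, so they do not apply directly to nonzero weights.

Our starting point is the experiment in [3, Section 6.4] with the Csizmadia matrix. Its handicap is exponential, and the reported iteration counts grow far more slowly. This matrix is triangular, so the WLCP can be solved one coordinate at a time. We ask whether a large handicap always comes from such a triangular structure.

We show that it does, apart from a few indices, provided that the $P$-property is *robust*. This means that it survives perturbations of size $\eta$ of the diagonal and the nonzero entries. Suppose that $1/\eta$ and the entries are bounded by a polynomial in $n$. Our results then read as follows.

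1. If the Cayley transform of $M$ is robust, the WLCP can be solved with $\exp(O(\sqrt n\ln^2n))$ operations per digit, for every $q$ and every $w\ge0$. A rational LCP is solved exactly (Theorem 5.2(i)).
2. If $M$ itself is robust, the same bound holds whenever the ratios $s_i/x_i$ at the solution are polynomially bounded. This is the case if $s$ and $1/\min w$ are (Theorem 5.2(ii)).
3. If the nonzero and diagonal entries are randomly perturbed, as in smoothed analysis [17], then with high probability the $P$-property is either absent or robust (Theorem 5.3).
4. In case 1, deleting $\delta n$ indices leaves a block triangular Cayley transform whose diagonal blocks have handicap $\exp(O(\ln^3n/\delta))$ (Theorem 5.4).

The zero pattern is arbitrary. Both classes contain problems whose handicap is exponential under every scaling (Section 6), and we know of no earlier subexponential bound for either. We do not settle the worst-case complexity of the $P$-matrix LCP. Robustness is a real restriction, and the ratio condition in item 2 excludes solutions with $x_i=0<s_i$.

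The algorithm combines three ideas.

- Rump [15] proved that a cycle of large entries in an inverse matrix forces a nearby singular matrix. We apply a simple version of this to a matrix indexed by the nonzero positions.
- Region growing [10, 18] turns the resulting potential into a small separator.
- The separator variables are found by nested bisection, a known technique (see, e.g., [6]) that here rests on properties of $P$-functions [12].

The new step is the link between the first two ideas: whenever Newton's method meets an ill-conditioned system, that system yields a separator.

Section 2 defines the problem classes and a common normal form. Section 3 describes the algorithm, and Section 4 analyzes it. The complexity bounds are proved in Section 5. Section 6 gives examples, and Section 7 concludes.

**Conventions.** We assume $n\ge3$ and write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Products and functions of vectors are componentwise. The submatrix of $J$ with rows $S$ and columns $S'$ is $J_{S,S'}$, and $J_S=J_{S,S}$. An *operation* is an arithmetic operation, comparison or square root on real numbers.

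## 2. The Problem

**2.1. The robust $P$-property.** A *$P$-matrix* has positive principal minors, and a *$P_0$-matrix* has nonnegative ones. If $M$ is a $P$-matrix, then (1.1) has a unique solution [2]. The *handicap* of $M$ is the least $\kappa\ge0$ such that, for all $x$,

$$(1+4\kappa)\sum_i\max\{x_i(Mx)_i,0\}\ \ge\ \sum_i\max\{-x_i(Mx)_i,0\}.$$

The *Cayley transform* of $M$ is $A=(I+M)^{-1}(I-M)$, and $M$ is in turn the Cayley transform of $A$. With $b=-(I+A)q$, problem (1.1) becomes

$$(I-A)x-(I+A)s=b,\qquad xs=w,\qquad (x,s)\ge0. \tag{2.1}$$

We call $A$ *regular* if $\det(I-AD)>0$ for all diagonal $D$ with entries in $[-1,1]$. This holds exactly when $M$ is a $P$-matrix [16].

A *pattern* is a set $E\subseteq[n]\times[n]$ that contains the diagonal. For $0<\eta\le1$, an *$(E,\eta)$-perturbation* is a matrix that vanishes outside $E$ and has entries of modulus at most $\eta$.

**Definition 2.1.** Let $E$ be a pattern.

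- A matrix $M$ vanishing outside $E$ is *$\eta$-robust* if $M+\Delta$ is a $P$-matrix for every $(E,\eta)$-perturbation $\Delta$.
- A matrix $A$ vanishing outside $E$ is *$\eta$-regular* if $A+\Delta$ is regular for every such $\Delta$.

For example, the Csizmadia matrix is $\frac12$-robust on the triangular pattern.

**2.2. The normal form.** We treat both classes as an equation

$$F(z):=z-A\phi(z)-b=0. \tag{2.2}$$

Here $A$ vanishes outside $E$, its entries have modulus at most $a$ with $a\ge1$, and $\phi(z)=(\phi_i(z_i))_i$. All difference quotients of the scalar functions $\phi_i$ lie in an interval $\mathcal I\subseteq[-1,1]$. Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $\mathcal I$.

**Assumption (R).** The matrix $I-AD+\Delta$ is a $P$-matrix for every $D\in\mathcal D$ and every $(E,\eta)$-perturbation $\Delta$.

We parametrize the pairs $(x,s)\ge0$ with $xs=w$ by $z=x-s$, as in smoothing methods [1]:

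$$x=\psi(z):=\tfrac12\left(z+\sqrt{z^2+4w}\right),\qquad s=\psi(z)-z. \tag{2.3}$$

Both $x$ and $s$ are $1$-Lipschitz functions of $z$.

**Lemma 2.1.**

(i) *If $A$ is $\eta$-regular, then (2.1) is equivalent to (2.2) with $\phi(z)=\sqrt{z^2+4w}$, and (R) holds with $\mathcal I=[-1,1]$.*

(ii) *Let $M$ be $\eta$-robust with entries in $[-1,1]$. Suppose that the solution of (1.1) satisfies $s^*\le\Lambda x^*$, where $\Lambda\ge1$. Put $A=I-M$, $b=-q$, $\bar z=(1-\Lambda)\sqrt{w/\Lambda}$ and*

$$\phi(z)=\psi(\max\{z,\bar z\})+\frac{\min\{z-\bar z,0\}}{1+\Lambda}.$$

*Then $x^*-s^*$ solves (2.2), and (R) holds with $a=2$, $\mathcal I=[\frac1{1+\Lambda},1]$ and $\frac{\eta}{1+\Lambda}$ in place of $\eta$.*

*Proof.* (i) The equivalence follows from $x+s=\sqrt{z^2+4w}$. Let $A_j$, $\Delta_j$ and $I_j$ denote columns. Column $j$ of $I-AD+\Delta$ equals

$$\tfrac{1+d_j}2\big(I_j-(A_j-\Delta_j)\big)+\tfrac{1-d_j}2\big(I_j+(A_j+\Delta_j)\big).$$

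By multilinearity, each principal minor is a convex combination of determinants $\det(I-A'D')$. Here $A'-A$ is an $(E,\eta)$-perturbation and $D'$ has entries in $\{-1,0,1\}$. All these determinants are positive.

(ii) From $s^*\le\Lambda x^*$ and $x^*s^*=w$ we get $x^*\ge\sqrt{w/\Lambda}$ and $s^*\le\sqrt{\Lambda w}$. Hence $z^*=x^*-s^*\ge\bar z$, so $\phi(z^*)=x^*$ and $F(z^*)=0$.

For $z_i>\bar z_i$ we have $\psi_i'(z_i)=x_i/(x_i+s_i)\in\mathcal I$. Finally,

$$I-AD+\Delta=I-D+M'D,\qquad M'=M+\Delta D^{-1}.$$

The matrix $M'$ is a $P$-matrix. Each principal minor of $I-D+M'D$ is a convex combination of $1$ and principal minors of $M'$. □

## 3. The Newton-Bisection Algorithm

From now on we consider (2.2) under Assumption (R). For an integer $m\ge\ln n$, put

$$\ell=\ln\frac{2na}\eta,\qquad H=e^{n\ell},\qquad K=4na^2H,\qquad \theta=n^{1/m}-1,$$

$$\gamma=\frac{2n^2}\eta,\qquad \Omega=4an^2\gamma,\qquad \Gamma=n\gamma\,\Omega^{2m},\qquad N=\lceil16n^2a^2\Gamma^2\rceil .$$

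The algorithm maintains a partition of $[n]$ into nonempty *blocks* $B_1,\dots,B_p$ and a set $C$, with

$$E\cap(B_r\times B_{r'})=\emptyset\qquad\text{for } r<r'. \tag{3.1}$$

Thus, once $z_C$ is fixed, the equations of each block do not involve later blocks.

**3.1. The three steps.**

**Newton phase.** Given a block $B$ and a point $z$, put $y=F_B(z)$ and $h=\|y\|/(4na)$. Repeat the following $N$ times, keeping $y$ and $h$ fixed. Compute

$$D=\operatorname{diag}\left(\frac{\phi_i(z_i+h)-\phi_i(z_i)}h\right),\qquad G=\big((I-AD)_B\big)^{-1}.$$

If $\|G\|>\Gamma$, *interrupt* and report $(B,G)$. Otherwise, set $z_B:=z_B-Gy/N$.

**Splitting step.** Let $(B,G)$ be reported, and put $E_B=E\cap(B\times B)$. For $\mu=(i,j)$ and $\nu=(i',j')$ in $E_B$, define $T_{\mu\nu}=G_{ji'}$.

Let $\pi_\mu$ be the largest product of the numbers $|T_{\cdot\cdot}|/\gamma$ along a walk in $E_B$ that starts at $\mu$. The empty walk has product $1$. Lemma 4.2 shows that $\pi$ is finite, so the Bellman-Ford method computes it. For $i,j\in B$, put

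$$\alpha_i=\max_{j':(i,j')\in E_B}\pi_{(i,j')},\qquad \beta_j=\min_{i':(i',j)\in E_B}\pi_{(i',j)}.$$

For $t>0$, define

$$U(t)=\{i:\alpha_i\le t\},\qquad W(t)=\{j:\beta_j>t\},\qquad Z(t)=B\setminus(U(t)\cup W(t)).$$

Choose $t$ as in Lemma 4.4. Replace $B$ by the two consecutive blocks $U(t),W(t)$, and add $Z(t)$ to $C$.

**Bisection.** Write $C=\{c_1,\dots,c_k\}$ and $S_j=[n]\setminus\{c_{j+1},\dots,c_k\}$. The procedure $\mathrm{Solve}(j,z,\tau)$ changes only $z_{S_j}$, with the aim of making $\|F_{S_j}\|\le\tau$. Let $\rho=\|F_{S_j}(z)\|$. If $\rho\le\tau$, it returns $z$. Otherwise it proceeds as follows.

- If $j=0$, then for $r=1,\dots,p$ it repeats Newton phases on $B_r$ until $\|F_{B_r}\|\le\tau$.
- If $j\ge1$, it sets $c=c_j$ and starts with the interval $[z_c-H\rho,\ z_c+H\rho]$. Let $t$ be the midpoint, and let $z^t$ be the input $z$ with $z_c$ replaced by $t$. It computes $z'=\mathrm{Solve}(j-1,z^t,\tau/K)$. If $|F_c(z')|\le\tau$, it returns $z'$. Otherwise it repeats with the left half of the interval if $F_c(z')>0$, and with the right half if $F_c(z')<0$.

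**3.2. The algorithm.**

> **Algorithm 1.** Newton-bisection algorithm
>
> **Input:** the system (2.2), the bounds $a$ and $\eta$, an integer $m\ge\ln n$, and an accuracy $\varepsilon>0$.
>
> $z:=0$; $B_1:=[n]$; $C:=\emptyset$.
>
> **while** $\|F(z)\|>\varepsilon/H$ **do**
>
> - run $\mathrm{Solve}(|C|,z,\|F(z)\|/2)$;
> - if a Newton phase is interrupted, abandon the run, keep $z$, and perform the splitting step;
> - otherwise, replace $z$ by the result.
>
> **end**

## 4. Analysis of the Algorithm

We begin with bounds that are exponential in $n$. Only their logarithms will enter the complexity.

**Lemma 4.1.** *Let $S\subseteq[n]$, $D\in\mathcal D$ and $J=I-AD$.*

(i) *We have $\|(J_S)^{-1}\|\le H$.*

(ii) *If $z$ and $z'$ agree outside $S$, then $\|z-z'\|\le H\|F_S(z)-F_S(z')\|$. For fixed values of the variables outside $S$, the system $F_S=0$ has exactly one solution.*

(iii) *Let $c\notin S$, and fix the variables outside $S\cup\{c\}$. Let $z(t)$ be the solution of $F_S=0$ with $z_c=t$. Then $g(t)=F_c(z(t))$ is strictly increasing and $K$-Lipschitz.*

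*Proof.* (i) For $\sigma\in\{\pm1\}^S$, the number $f(\sigma)=\det(J_S+\eta\operatorname{diag}\sigma)$ is positive by (R). Its average over $\sigma$ is $\det J_S$, and the average of $f(\sigma)\prod_i\sigma_i$ is $\eta^{|S|}$. Hence $\det J_S\ge\eta^{|S|}$. The entries of $J$ have modulus at most $2a$, so Cramer's rule gives the claim.

(ii) For any $z$ and $z'$ there is $D\in\mathcal D$ with

$$F(z)-F(z')=(I-AD)(z-z'). \tag{4.1}$$

The inequality now follows from (i). It shows that $z_S\mapsto F_S(z)$ is injective and has a closed image. The image is also open, by invariance of domain, so the map is onto.

(iii) Apply (4.1) to $z(t)$ and $z(t')$. The rows in $S$ give $\|z(t)-z(t')\|\le2aH|t-t'|$. Row $c$ then gives the Lipschitz constant $2na\cdot2aH=K$. Eliminating the variables in $S$ yields

$$g(t)-g(t')=\frac{\det J_{S\cup\{c\}}}{\det J_S}\,(t-t'),$$

where $J$ is the matrix in (4.1). The quotient is positive by (R). □

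The next lemma is Rump's cycle bound [15] with a weaker constant, which allows a short proof.

**Lemma 4.2.** *In a splitting step, $\pi$ is finite and $|T_{\mu\nu}|\le\gamma\pi_\mu/\pi_\nu$ for all $\mu,\nu\in E_B$.*

*Proof.* Let $J=G^{-1}$ and $v\in[-\eta,\eta]^{E_B}$. Let $\Delta$ have the entry $v_\mu$ in position $\mu$ for each $\mu\in E_B$, and zeros elsewhere. Sylvester's determinant identity gives

$$\det(J+\Delta)=\det J\cdot\det(I+\operatorname{diag}(v)T).$$

By (R), the matrix $I+\operatorname{diag}(v)T$ is therefore nonsingular. This property is unchanged by diagonal similarities of $T$.

Suppose that the entries of $|T|$ along a simple cycle with vertex set $Q$ have geometric mean $g>\gamma$. After a diagonal similarity, they all equal $g$. Choose $\xi$ uniformly in $[-1,1]^Q$, and set $\xi=0$ outside $Q$.

For $\mu\in Q$, the sum $(T\xi)_\mu$ has a coefficient of modulus $g$. Hence $|(T\xi)_\mu|<g/(2n^2)$ has probability at most $1/(2n^2)$. Since $|Q|\le n^2$, some $\xi$ satisfies

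$$|(T\xi)_\mu|\ge \frac g{2n^2}>\frac1\eta\qquad\text{for all }\mu\in Q.$$

Put $v_\mu=-\xi_\mu/(T\xi)_\mu$ on $Q$ and $v=0$ elsewhere. Then $\|v\|\le\eta$, $\xi\ne0$ and $(I+\operatorname{diag}(v)T)\xi=0$, which is a contradiction.

Thus every cycle of $|T|/\gamma$ has product at most $1$, and $\pi$ is finite. Its definition gives $\pi_\mu\ge|T_{\mu\nu}|\pi_\nu/\gamma$. □

By Lemma 4.2 and the definitions of $\alpha$ and $\beta$,

$$|G_{ji}|\le\gamma\frac{\beta_j}{\alpha_i}\quad(i,j\in B),\qquad\qquad \beta_j\le\alpha_i\quad((i,j)\in E_B). \tag{4.2}$$

**Lemma 4.3.** *For every $t>0$, the sets $U(t)$, $Z(t)$, $W(t)$ partition $B$, and $E\cap(U(t)\times W(t))=\emptyset$. Moreover,*

$$|Z(t)|\le|U(\Omega t)|-|U(t)|,\qquad |Z(t)|\le|W(t/\Omega)|-|W(t)|. \tag{4.3}$$

*Proof.* The second part of (4.2) shows that no pair of $E$ lies in $U(t)\times W(t)$. Since $E$ contains the diagonal, these two sets are disjoint.

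Let $J=G^{-1}$, $V=B\setminus W(t)$ and $U=U(\Omega t)$. From $GJ=I$ we have

$$I=G_{V,U}J_{U,V}+G_{V,B\setminus U}J_{B\setminus U,V}.$$

By (4.2), the entries of $G_{V,B\setminus U}$ have modulus at most $\gamma/\Omega$. The last term therefore has norm at most $2an^2\gamma/\Omega=\frac12$. Hence $G_{V,U}J_{U,V}$ is nonsingular, which forces $|U|\ge|V|$. We have shown that

$$|U(\Omega t)|+|W(t)|\ge|B|.$$

Using this inequality at $t$ and at $t/\Omega$ gives (4.3). □

We can now show that ill-conditioning produces a small separator.

**Lemma 4.4.** *Let $D\in\mathcal D$ and $G=((I-AD)_B)^{-1}$, and suppose that $\|G\|>\Gamma$. Then one can find, in polynomially many operations, a number $t$ with the following properties. The sets $U(t)$ and $W(t)$ are nonempty, and one of them, say $X$, satisfies*

$$|X|\le|B|/2,\qquad |Z(t)|\le\theta|X|.$$

*Proof.* Some entry has $|G_{ji}|>\gamma\Omega^{2m}$. By (4.2), $\beta_j>\Omega^{2m}\alpha_i$. Put $t_r=\Omega^r\alpha_i$ for $0\le r\le2m$. Then $i\in U(t_r)$ and $j\in W(t_r)$ for all these $r$. At least one of the disjoint sets $U(t_m)$ and $W(t_m)$ has at most $|B|/2$ elements.

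If $U(t_m)$ does, then $1\le|U(t_0)|\le\dots\le|U(t_m)|\le|B|/2$. So some $r<m$ has $|U(t_{r+1})|\le n^{1/m}|U(t_r)|$. The first inequality in (4.3) gives the claim for $t=t_r$ and $X=U(t_r)$.

Otherwise $1\le|W(t_{2m})|\le\dots\le|W(t_m)|\le|B|/2$. So some $r>m$ has $|W(t_{r-1})|\le n^{1/m}|W(t_r)|$. The second inequality in (4.3) gives the claim for $t=t_r$ and $X=W(t_r)$.

The sets $U(t)$ and $W(t)$ change only at the values $\alpha_i$ and $\beta_j$, so it suffices to test these values of $t$. □

**Corollary 4.1.** *Any sequence of splitting steps preserves (3.1), has length at most $n-1$, and keeps*

$$|C|\le\frac{3n\ln^2n}m .$$

*Proof.* Lemma 4.3 gives (3.1), and each step increases the number of blocks by one.

Charge $\theta$ to each index in $X$. The block containing a charged index shrinks to at most half its size, so no index is charged more than $\log_2n$ times. Hence $|C|\le\theta n\log_2n$. Since $m\ge\ln n$, we have $\theta\le2\ln n/m$. □

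It remains to analyze the runs that are not interrupted.

**Lemma 4.5.** *A Newton phase that is not interrupted reduces $\|F_B\|$ by a factor of at least two.*

*Proof.* Let $\rho=\|y\|$. For $i\in B$, define

$$\tilde\phi_i(u)=\frac1h\int_u^{u+h}\phi_i .$$

Then $|\tilde\phi_i-\phi_i|\le h/2$. The derivative $\tilde\phi_i'$ is the difference quotient used in the phase, and it is $(2/h)$-Lipschitz.

Let $\tilde F_B$ be $F_B$ with $\tilde\phi_i$ in place of $\phi_i$ for $i\in B$. Then $\|\tilde F_B-F_B\|\le nah/2$ everywhere. At the current point, the Jacobian of $\tilde F_B$ with respect to $z_B$ is $G^{-1}$.

Each step has norm at most $\Gamma\rho/N$. It therefore changes $\tilde F_B$ by $-y/N$, up to an error of norm at most $na(\Gamma\rho/N)^2/h$. After $N$ steps,

$$\|F_B\|\le nah+\frac{na\Gamma^2\rho^2}{Nh}=\frac\rho4+\frac{4n^2a^2\Gamma^2}N\,\rho\le\frac\rho2 .$$

This proves the lemma. □

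**Lemma 4.6.** *Unless it is interrupted, $\mathrm{Solve}(j,z,\tau)$ returns a point with $\|F_{S_j}\|\le\tau$. Suppose that $R=\rho/\tau>1$.*

(i) *If $j=0$, it uses at most $n(\log_2(2KR)+1)$ Newton phases.*

(ii) *If $j\ge1$, it makes at most $\log_2(2HKR)+2$ recursive calls. In each of them, the ratio of the initial residual to the tolerance is at most $K^2R$.*

*Proof.* (i) By (3.1), work on a block does not change the residuals of earlier blocks. When $B_r$ is reached, only the variables in $S=B_1\cup\dots\cup B_{r-1}$ have changed, and $\|F_S\|\le\tau<\rho$. By Lemma 4.1(ii), they have changed by at most $2H\rho$. Hence

$$\|F_{B_r}\|\le\rho+4naH\rho\le2K\rho,$$

and Lemma 4.5 gives the bound.

(ii) We use induction on $j$. Let $z(t)$ and $g$ be as in Lemma 4.1(iii), with $S=S_{j-1}$ and $c=c_j$. By Lemma 4.1(ii) applied to $S_j$, the function $g$ has a zero $t^*$ in the initial interval.

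The recursive call returns a point $z'$ with $\|z'-z(t)\|\le H\tau/K$. Therefore

$$|F_c(z')-g(t)|\le 2naH\tau/K\le\tau/2 .$$

If $|F_c(z')|>\tau$, then $F_c(z')$ and $g(t)$ have the same sign, so the retained half contains $t^*$. Once $|t-t^*|\le\tau/(2K)$, we have $|g(t)|\le\tau/2$ and the procedure stops. This bounds the number of calls.

Finally, each call has tolerance $\tau/K$ and initial residual at most $\rho+2aH\rho\le K\rho$. □

## 5. Subexponential Complexity Bounds

We now choose $m$ to balance the cost of the Newton phases against the cost of the bisection.

**Theorem 5.1.** *Let (R) hold, let $\ell\le n$, and take $m=\lceil\sqrt{n/\ell}\,\ln^{3/2}n\rceil$. Then Algorithm 1 finds a point within distance $\varepsilon$ of the unique solution of (2.2). It uses at most*

$$\exp\left(O\big(\sqrt{n\ell}\,\ln^{3/2}n\big)\right)\cdot\ln\left(2+\frac{\|F(0)\|}\varepsilon\right)$$

*operations and evaluations of the functions $\phi_i$.*

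*Proof.* Uniqueness and the accuracy of the output follow from Lemma 4.1(ii). At most $n-1$ runs are interrupted, and every other run halves $\|F\|$. So the number of runs is

$$O\left(n^2+\ln(2+\|F(0)\|/\varepsilon)\right).$$

A run starts with the ratio $R=2$. By Lemma 4.6, all its calls have $R\le2K^{2n}$. Since $\ln K=O(n\ell)=O(n^2)$, each call with $j\ge1$ makes $O(n^3)$ recursive calls, and each call with $j=0$ uses $O(n^4)$ Newton phases. A phase costs $O(n^3N)$ operations. The cost of a run, including a splitting step, is therefore at most

$$\exp\big(O((|C|+1)\ln n+\ln\Gamma)\big).$$

Corollary 4.1 gives $|C|\le3\sqrt{n\ell\ln n}$. Also $\ln\Gamma=O(m\ell)=O(\sqrt{n\ell}\ln^{3/2}n)$. The bound follows. □

**Theorem 5.2.** *Let $w\ge0$ and $\varepsilon>0$.*

(i) *Let $A$ be $\eta$-regular with entries in $[-a,a]$, where $a\ge1$ and $\ell=\ln(2na/\eta)\le n$. For every $b$, Algorithm 1 yields a pair $(x,s)\ge0$ with $xs=w$ that is within distance $\varepsilon$ of the solution of (2.1). The number of operations is at most*

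$$\exp\left(O\big(\sqrt{n\ell}\,\ln^{3/2}n\big)\right)\cdot\ln\left(2+\frac{\|b\|+\|\sqrt w\|}\varepsilon\right). \tag{5.1}$$

*If $w=0$ and $A,b$ are rational with bit length $L$, then the exact solution is found in $\exp(O(\sqrt{n\ell}\ln^{3/2}n))\cdot L^{O(1)}$ operations.*

(ii) *Let $M$ be $\eta$-robust with entries in $[-1,1]$. Suppose that a number $\Lambda\ge1$ with $s^*\le\Lambda x^*$ is given, and that $\ell=\ln(4n(1+\Lambda)/\eta)\le n$. Then the same accuracy is reached for (1.1) within the bound (5.1), with $q$ in place of $b$. If $w>0$, any $\Lambda\ge\max\{1,\|s^*\|^2/\min w\}$ is admissible.*

*Proof.* Apply Theorem 5.1 to the systems of Lemma 2.1, and recover $(x,s)$ from (2.3). In both cases $\|F(0)\|\le\|b\|+2na\|\sqrt w\|$. The last claim of (ii) follows from $s_i^*/x_i^*=(s_i^*)^2/w_i$.

Now let $w=0$ in (i). The solution $z^*$ solves a nonsingular system $(I-AD)z=b$ with $D_{ii}=\pm1$. Its nonzero entries therefore have modulus at least $2^{-L^{O(1)}}$. For $\varepsilon$ below this bound, the computed $z$ has the same sign as $z^*$ wherever $z_i^*\ne0$. Set $D_{ii}=1$ if $z_i\ge0$ and $D_{ii}=-1$ otherwise. Then $Dz^*=|z^*|$, so $z^*=(I-AD)^{-1}b$. □

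Next we turn to smoothed complexity. Call a random matrix *$(E,\sigma)$-smoothed* if it vanishes outside $E$ and its entries in $E$ are independent, with densities at most $1/\sigma$. An arbitrary matrix with independent uniform noise on its diagonal and nonzero entries is an example.

**Theorem 5.3.** *Let $E$ be any pattern, let $\sigma,\zeta\in(0,1]$, and put $\eta=\sigma\zeta/(4n^2)$. Each of the following statements holds with probability at least $1-\zeta$.*

(i) *An $(E,\sigma)$-smoothed matrix $A$ is either $\eta$-regular or not regular.*

(ii) *An $(E,\sigma)$-smoothed matrix $M$ is either $\eta$-robust or not a $P_0$-matrix.*

*Suppose further that the entries are bounded as in Theorem 5.2, and that $1/\sigma$, $1/\zeta$, $a$ and $\Lambda$ are bounded by a polynomial in $n$. Then, outside an event of probability $\zeta$, the following holds for large $n$. If $A$ is regular, all problems (2.1) are solved with $\exp(O(\sqrt n\ln^2n))$ operations per digit. If $M$ is a $P_0$-matrix, the same is true of all problems (1.1) with $s^*\le\Lambda x^*$.*

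*Proof.* Let $\mathcal Q_0\subseteq\mathbb R^E$ be the set of regular matrices in case (i), and the set of $P_0$-matrices in case (ii). A determinant is affine in each entry. Hence every line parallel to a coordinate axis meets $\mathcal Q_0$ in an interval.

Number the coordinates from $1$ to $|E|$. Let $\mathcal Q_r$ consist of the points that remain in $\mathcal Q_{r-1}$ whenever coordinate $r$ is changed by at most $2\eta$. This set is semialgebraic. It is an intersection of translates of $\mathcal Q_{r-1}$, so it also meets axis-parallel lines in intervals.

On each line parallel to axis $r$, the set $\mathcal Q_{r-1}\setminus\mathcal Q_r$ has length at most $4\eta$. Conditioning on the other entries shows that its probability is at most $4\eta/\sigma$. Thus $\mathcal Q_0\setminus\mathcal Q_{|E|}$ has probability at most $\zeta$.

A matrix in $\mathcal Q_{|E|}$ stays in $\mathcal Q_0$ under all $(E,2\eta)$-perturbations. This proves (i). In case (ii), $M+\Delta-\eta I$ is a $P_0$-matrix for every $(E,\eta)$-perturbation $\Delta$, so $M+\Delta$ is a $P$-matrix.

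The final statement is Theorem 5.2 with $\ell=O(\ln n)$. □

The last theorem answers the structural question raised in the introduction.

**Theorem 5.4.** *Let $A$ be $\eta$-regular with entries in $[-a,a]$, where $a\ge1$, and let $m\ge\ln n$ be an integer. One can delete at most $3n\ln^2n/m$ indices and reorder the others so that $A$ becomes block lower triangular, and the Cayley transform of every diagonal block has handicap at most $\exp(O(m\ln(2na/\eta)))$.*

*Proof.* Perform splitting steps for as long as some block $B$ and some $D\in\mathcal D$ satisfy $\|((I-AD)_B)^{-1}\|>\Gamma$. Corollary 4.1 bounds the number of deleted indices.

Let $B$ be a final block, and let $\hat M$ be the Cayley transform of $A_B$. Given $x$, put $s=\hat Mx$, $z=x-s$ and $u=x+s$. Then $z=A_Bu$ and $4xs=u^2-z^2$.

Choose $d_i\in[-1,1]$ to minimize $|u_i-d_iz_i|$. Put $D=\operatorname{diag}(d)$ and $v=u-Dz$. Then

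$$v_i^2\le\max\{u_i^2-z_i^2,0\},\qquad z=(I-A_BD)^{-1}A_Bv .$$

Consequently,

$$\sum_i\max\{z_i^2-u_i^2,0\}\le\|z\|_2^2\le n(na\Gamma)^2\sum_i\max\{u_i^2-z_i^2,0\}.$$

Hence $1+4\kappa\le n(na\Gamma)^2$. □

## 6. Examples

Robustness does not bound the handicap, even after scaling. The two examples below are simple, and serve only to show that Theorem 5.2 does not follow from the bounds of [3, 5, 11]. A positive diagonal scaling of rows and columns has the same handicap as a suitable row scaling. We therefore let $\kappa$ be the handicap of $\operatorname{diag}(\lambda)M$ for an arbitrary $\lambda>0$.

**6.1. A robust matrix.** Let $n=2k\ge4$. Put $\bar M_{ii}=\frac14$, $\bar M_{i+1,i}=-\frac12$ and $\bar M_{1n}=\frac12$, with zeros elsewhere, and let $E$ be its support. Every matrix with this sign pattern is a $P$-matrix. Let $M-\bar M$ be any $(E,\frac1{16})$-perturbation. Then $M$ is $\frac1{16}$-robust.

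Read indices modulo $n$ and fix $i$. Put $x_i=1$, and choose $x_{i+1},\dots,x_{i+k}$ so that the corresponding entries of $Mx$ vanish. Then halve $x_{i+k}$, and set the other entries of $x$ to zero. Each step of the recursion multiplies the modulus by at least $7/5$. The only nonzero products $x_j(Mx)_j$ satisfy

$$0<x_i(Mx)_i\le\tfrac5{16},\qquad x_{i+k}(Mx)_{i+k}\le-\tfrac3{64}(7/5)^n .$$

Thus $(1+4\kappa)\lambda_i\ge\frac3{20}(7/5)^n\lambda_{i+k}$. Multiplying the inequalities for $i=1$ and $i=k+1$ gives

$$1+4\kappa\ge\tfrac3{20}(7/5)^n .$$

So the optimally scaled handicap remains exponential after smoothing.

**6.2. A robust Cayley transform.** Let $k\ge2$, and use the $3k+2$ indices $f_0,\dots,f_k$, $g_0,\dots,g_k$ and $c_1,\dots,c_k$. Define $z=Au$ by $z_{f_0}=z_{g_k}=0$ and, for $1\le r\le k$,

$$z_{c_r}=u_{f_{r-1}}+u_{g_r},\qquad z_{f_r}=\tfrac23(u_{f_{r-1}}+u_{c_r}),\qquad z_{g_{r-1}}=\tfrac23(u_{g_r}-u_{c_r}).$$

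Let $E$ consist of the support of $A$ and the diagonal. We claim that $A$ is $\eta$-regular for an absolute constant $\eta>0$.

Let $A'-A$ be an $(E,\eta)$-perturbation. Suppose that $z=A'Dz$, where $D$ has entries in $[-1,1]$ and $D_{c_rc_r}=\sigma_r\in\{\pm1\}$. Put $\omega_0=1$ and $\omega_r=5^{\sigma_r}\omega_{r-1}$. Let $Y$ be the maximum over $r$ of $|z_{f_r}|/\omega_r$ and $|z_{g_r}|/\omega_r$. If $\sigma_r=1$, eliminating $z_{c_r}$ gives

$$|z_{f_r}|\le\left(\tfrac4{15}+\tfrac23+O(\eta)\right)Y\omega_r,\qquad |z_{g_{r-1}}|\le\left(\tfrac23+O(\eta)\right)Y\omega_{r-1}.$$

If $\sigma_r=-1$, the two factors are interchanged. Also $z_{f_0}=z_{g_k}=0$. Hence $Y\le(\frac{14}{15}+O(\eta))Y$, and $z=0$ for small $\eta$.

So $\det(I-A'D)$ does not vanish. It is positive when the entries of $D$ at the indices $f_r$ and $g_r$ are zero, and therefore for all their values. It is affine in each $D_{c_rc_r}$, which proves the claim.

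For the Cayley transform $M$ of $A$, the products $4x_i(Mx)_i$ are the numbers $u_i^2-z_i^2$, where $z=Au$ and $u$ is arbitrary. Take $u_{f_r}=u_{c_{r+1}}=(4/3)^{r-1}$ for $1\le r<k$, with all other entries zero. The only positive product is at $f_1$ and equals $1$. The product at $g_{k-1}$ is $-\frac49(4/3)^{2k-4}$.

The choice $u_{g_r}=-u_{c_r}=(4/3)^{k-1-r}$ for $1\le r<k$ interchanges the roles of $f_1$ and $g_{k-1}$. As before,

$$1+4\kappa\ge\tfrac49(4/3)^{2k-4}.$$

## 7. Conclusions

For WLCPs with the robust $P$-property, we have shown the following.

(i) An ill-conditioned Newton system yields a small directed separator.

(ii) This gives a deterministic subexponential algorithm whose cost does not involve the handicap. It covers all weights in the Cayley form. In the standard form it covers solutions with bounded ratios $s_i/x_i$.

(iii) Under zero-preserving random perturbations, the $P$-property is unlikely to hold without being robust.

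Several questions remain open.

(i) Can the ratio condition in Theorem 5.2(ii) be removed? This would give subexponential smoothed complexity for the standard LCP under perturbations of $M$ itself.

(ii) Is there a counterpart of Lemma 4.4 for matrices whose $P$-property depends on exact cancellations?

(iii) Can the exponent $\sqrt n$ be lowered, perhaps to a power of $\ln n$ for $\eta$-regular matrices?
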